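# Hausdorff well-posedness of convex vector optimization problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Rocca: a finite-dimensional vector optimization problem with a closed convex feasible set, a continuous strictly cone-convex objective and a nonempty compact efficient set is Hausdorff well-posed. Continuity is tacit in the original statement. It is automatic when the objective is cone-convex on the whole space, and an example shows that otherwise it cannot simply be omitted. For differentiable objectives we also prove directly that well-posedness of the associated vector variational inequality implies that of the optimization problem. The converse is proved for cone-convex objectives on compact convex sets.

**Keywords:** well-posedness, cone-convexity, domination property, vector variational inequality.

**Mathematics Subject Classification:** 90C29, 90C31

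## 1 Introduction

An optimization problem is well-posed when its approximate solutions lie near its exact solutions. For vector problems, Rocca [11] formulated this as upper Hausdorff convergence of the approximately efficient sets to the efficient set. His main result [11, Theorem 3] asserts this convergence when the objective is strictly cone-convex and the efficient set is nonempty and compact. The feasible set may be unbounded, so the difficulty is to exclude approximate solutions that escape to infinity.

Related results have been reached in several ways. Miglierina and Molho [10] treat convex problems with compact efficient frontier through minimizing sequences of sets. Deng [3] gives a criterion in terms of associated scalar problems. Huang and Yao [7] relate nonemptiness and compactness of the weakly efficient set of a convex set-valued problem to a family of linear scalarizations and to well-posedness. Crespi, Hamel, Rocca and Schrage [2, Corollary 4.5] obtain upper Hausdorff convergence from an existence theory for set optimization. The closest work is that of Crespi, Guerraggio and Rocca [1], which develops [11] and covers cone-quasiconvex problems. As we recall it, the quasiconvex case there rests on connectedness of the sets of approximate solutions.

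In this paper we prove Rocca's theorem, with its continuity hypothesis made explicit, by looking at one convex set: the set of feasible points that are at least as good as a given approximate solution. This set consists of approximate solutions, and it contains an exact one. For small tolerances there are no approximate solutions at distance exactly $\delta$ from the solution set, so the whole convex set stays within distance $\delta$.

The proof needs no family of scalarizations, no stability theory for scalar problems and no connectedness theorem for solution sets. It replaces the sequences and cone computations of [11], and it avoids a gap in that argument (Remark 2). The idea of following a segment to a fixed distance from the solution set comes from [11]. The existence of an exact solution below each feasible point is the classical domination property (see e.g. [5, 8]), which we prove in the form needed. Our contribution is the short proof that results from combining them, and we make no priority claim for the statements. Our comparison with the other papers above rests on abstracts, excerpts and recollection, not on a line-by-line reading.

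Section 2 fixes the notation. Section 3 contains the proof and discusses its hypotheses. Section 4 gives direct proofs of the two theorems of [11] on vector variational inequalities.

## 2 Approximate solutions and well-posedness

Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $C\subseteq\mathbb R^l$ is a closed, convex, pointed cone with nonempty interior. We write $a\le b$ if $b-a\in C$, and $a<b$ if $b-a\in\operatorname{int}C$. Since $C+\operatorname{int}C\subseteq\operatorname{int}C$, a chain of inequalities with one strict link is strict. For $f:K\to\mathbb R^l$ we consider the problem

$$VP(f,K)\qquad\qquad \text{v-min}_C\ f(x),\qquad x\in K.$$

**Definition 1.** For $c\in\operatorname{int}C$ and $\varepsilon\ge0$, the sets of *approximately efficient* and of *weakly approximately efficient* solutions are

$$\begin{aligned}
\operatorname{Eff}_{\varepsilon c}&=\{x\in K:\ \text{no } y\in K \text{ satisfies } f(y)-f(x)+\varepsilon c\in -C\setminus\{0\}\},\\
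W_{\varepsilon}&=\{x\in K:\ \text{no } y\in K \text{ satisfies } f(y)+\varepsilon c<f(x)\}.
\end{aligned}$$

For $\varepsilon=0$ they are the *efficient set* $\operatorname{Eff}$ and the *weakly efficient set* $W$.

We suppress the dependence of $W_\varepsilon$ on $c$. Since $0\notin\operatorname{int}C$, we have $\operatorname{Eff}_{\varepsilon c}\subseteq W_\varepsilon$. The notation $A_\varepsilon\rightharpoonup A$ means that $\sup_{x\in A_\varepsilon}d(x,A)\to0$ as $\varepsilon\downarrow0$.

**Definition 2** ([11])**.** Let $\operatorname{Eff}\ne\emptyset$. Problem $VP(f,K)$ is *Hausdorff well-posed* if $\operatorname{Eff}_{\varepsilon c}\rightharpoonup\operatorname{Eff}$ for each $c\in\operatorname{int}C$.

**Definition 3.** The function $f$ is *$C$-convex* on $K$ if

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)$$

for all distinct $x,y\in K$ and all $t\in(0,1)$. It is *$\operatorname{int}C$-convex*, or strictly cone-convex, if the same holds with $<$.

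We use two textbook facts about convex sets (see [12, Sections 8 and 11]).

- An unbounded closed convex subset of $\mathbb R^n$ contains a half-line starting at each of its points.
- Since the open convex cone $\operatorname{int}C$ omits the origin, there is $\lambda\in\mathbb R^l$ such that $a<b$ implies $\langle\lambda,a\rangle<\langle\lambda,b\rangle$. We fix one such $\lambda$.

## 3 Well-posedness of convex vector optimization problems

Let $f$ be continuous and $C$-convex on $K$. For $x\in K$, the set

$$L(x)=\{z\in K:\ f(z)\le f(x)\}$$

is closed, convex and contains $x$. If $z\in L(x)$ and $f(y)+\varepsilon c<f(z)$, then $f(y)+\varepsilon c<f(x)$. Thus, for every $\varepsilon\ge0$,

$$x\in W_\varepsilon\quad\Longrightarrow\quad L(x)\subseteq W_\varepsilon.\tag{1}$$

**Lemma 1.** *Let $f$ be continuous and $C$-convex on $K$, and let $W$ be nonempty and bounded. Then $L(x)$ meets $W$ for every $x\in K$.*

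**Proof:** Suppose that $L(x)$ contains a half-line $x+\mathbb R_+u$ with $u\neq0$. For $w\in W$ and $t\in(0,1)$, convexity gives

$$f\big((1-t)w+t(x+u/t)\big)\le(1-t)f(w)+tf(x).$$

Letting $t\downarrow0$ yields $w+u\in L(w)$, so $w+u\in W$ by (1). Hence $W+u\subseteq W$, which is impossible for a nonempty bounded set.

Therefore $L(x)$ is compact. Let $z$ minimize $\langle\lambda,f(\cdot)\rangle$ on it. A point $y\in K$ with $f(y)<f(z)$ would lie in $L(x)$ and give a smaller value, so $z\in W$. □

**Theorem 1.** *Let $f$ be continuous and $C$-convex on $K$, and let $W$ be nonempty and bounded. Then $W_\varepsilon\rightharpoonup W$ for each $c\in\operatorname{int}C$.*

**Proof:** The condition $f(y)+\varepsilon c<f(x)$ is open in $x\in K$ and in $\varepsilon$. Hence the sets $W_\varepsilon$ are closed, and as $\varepsilon\downarrow0$ they decrease to $\bigcap_{\varepsilon>0}W_\varepsilon=W$. Given $\delta>0$, the compact set

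$$S=\{y\in\mathbb R^n:\ d(y,W)=\delta\}$$

misses $W$, so it misses $W_\varepsilon$ for all sufficiently small $\varepsilon$.

Take such an $\varepsilon$ and any $x\in W_\varepsilon$. The convex set $L(x)$ meets $W$ by Lemma 1 and misses $S$ by (1). On this set the continuous function $d(\cdot,W)$ thus takes the value $0$ and omits the value $\delta$. By the intermediate value theorem, $d(x,W)<\delta$. □

Rocca's theorem is the strictly convex case.

**Theorem 2** ([11, Theorem 3])**.** *Let $f$ be continuous and $\operatorname{int}C$-convex on $K$, with $\operatorname{Eff}$ nonempty and compact. Then $VP(f,K)$ is Hausdorff well-posed.*

**Proof:** If $y\neq x$ and $f(y)\le f(x)$, then $f\big(\tfrac{x+y}{2}\big)<f(x)$. Hence $W=\operatorname{Eff}$. Since $\operatorname{Eff}_{\varepsilon c}\subseteq W_\varepsilon$, Theorem 1 gives the result. □

This completes the proof. The rest of the section compares Theorem 2 with its original version.

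**Remark 1.** Nonemptiness of $\operatorname{Eff}$ is a standing assumption in [11]. Continuity is not listed there, but it is used in passing to the limit.

Continuity is automatic if $f$ is $C$-convex on $\mathbb R^n$, or on an open convex set containing $K$. In that case $\langle\mu,f(\cdot)\rangle$ is finite and convex, hence continuous, for each $\mu$ in the dual cone of $C$. That cone spans $\mathbb R^l$ because $C$ is closed, convex and pointed.

If convexity is assumed only on $K$, the statement is false without some continuity hypothesis, even for scalar problems.

**Example 1.** Let $l=1$, $C=\mathbb R_+$, $K=[1,2]\times[0,1]$ and

$$f(s,t)=\begin{cases}t^2/s+t^2,& t>0,\\ (s-1)^2,& t=0.\end{cases}$$

Clearly $f$ is strictly convex on horizontal segments. On any other segment $t^2/s$ is convex and $t^2$ is strictly convex, and $f$ equals their sum except possibly at an endpoint, where it is larger. So $f$ is strictly convex on $K$. Its only minimizer is $(1,0)$, with value $0$. However, $f(2,1/k)\to0$, so the problem is not Hausdorff well-posed.

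**Remark 2.** The proof in [11] joins approximate solutions to an *arbitrary* efficient point. From the efficiency properties of the endpoints, it infers that a limit of points on these segments is weakly efficient. This inference fails even when both endpoints are efficient. Take $K=\mathbb R^2$, $C=\mathbb R^2_+$ and the $\operatorname{int}C$-convex function

$$f(s,t)=\big(s^2+3t^2,\ 3(s-4)^2+(t-4)^2\big).$$

The points $(0,0)$ and $(4,4)$ are efficient, but their midpoint is not weakly efficient, since $f(3,1)=(12,12)<(16,16)=f(2,2)$. Lemma 1 supplies an endpoint for which the whole segment does consist of approximate solutions.

**Remark 3.** In Lemma 1 and Theorems 1 and 2, continuity can be weakened to $C$-lower semicontinuity, meaning that $\{x\in K: v<f(x)\}$ is open in $K$ for every $v\in\mathbb R^l$. The sets $W_\varepsilon$ are then still closed. Moreover, if $x^k\to x$ in $K$ and $\eta>0$, then $f(x)-\eta c<f(x^k)$ for large $k$. It follows that $\langle\lambda,f(\cdot)\rangle$ is lower semicontinuous, and that $f(x^k)\le v^k\to v$ implies $f(x)\le v$. The proofs use no other consequence of continuity.

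## 4 Links with vector variational inequalities

In this section $f$ is differentiable on an open set containing $K$, with Jacobian $f'$, and $\operatorname{Eff}\neq\emptyset$. The variational inequality $VVI(f',K)$ asks for a point $x\in K$ such that no $y\in K$ satisfies $f'(x)(y-x)<0$. For $\varepsilon>0$ and $c\in\operatorname{int}C$, its approximate solutions form the set

$$T_\varepsilon(c)=\{x\in K:\ \text{no } y\in K\text{ satisfies } f'(x)(y-x)+\sqrt\varepsilon\,\|y-x\|\,c<0\}.$$

**Definition 4** ([11])**.** $VVI(f',K)$ is *Hausdorff well-posed* if $T_\varepsilon(c)\rightharpoonup\operatorname{Eff}$ for each $c\in\operatorname{int}C$.

The next result is derived in [11] from a vector form of Ekeland's principle. In finite dimension a single minimization can replace that principle, as is well known in the scalar case (see [6]). The set $M$ below is the vector analogue of the one in Ekeland's argument [4].

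**Theorem 3** ([11, Theorem 7])**.** *Under the assumptions of this section, Hausdorff well-posedness of $VVI(f',K)$ implies that of $VP(f,K)$.*

**Proof:** It suffices to show that each $x\in W_\varepsilon$ is within $\sqrt\varepsilon$ of a point of $T_\varepsilon(c)$. The closed set

$$M=\{z\in K:\ f(z)+\sqrt\varepsilon\,\|z-x\|\,c\le f(x)\}$$

contains $x$. Every $z\in M$ satisfies $\|z-x\|\le\sqrt\varepsilon$, since otherwise $f(z)+\varepsilon c<f(x)$. So we may choose $z$ minimizing $\langle\lambda,f(\cdot)\rangle$ on $M$.

Suppose that $f'(z)(y-z)+\sqrt\varepsilon\,\|y-z\|\,c<0$ for some $y\in K$. For small $t>0$, the point $z_t=z+t(y-z)\in K$ then satisfies

$$f(z_t)+\sqrt\varepsilon\,\|z_t-z\|\,c<f(z).$$

The triangle inequality gives $z_t\in M$, and $f(z_t)<f(z)$ contradicts the choice of $z$. Hence $z\in T_\varepsilon(c)$. □

The following converse contains [11, Theorem 8], which also assumes strict cone-convexity, continuity of $f'$ and compactness of $\operatorname{Eff}$.

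**Theorem 4.** *In addition to the assumptions of this section, let $K$ be compact and let $f$ be $C$-convex on $K$. Then Hausdorff well-posedness of $VP(f,K)$ implies that of $VVI(f',K)$.*

**Proof:** Fix $D>\operatorname{diam}K$. It suffices to show that $T_\varepsilon(c)\subseteq\operatorname{Eff}_{D\sqrt\varepsilon\,c}$. If $x\in K$ lies outside the latter set, some $y\in K$ satisfies $f(y)-f(x)+D\sqrt\varepsilon\,c\le0$. Taking difference quotients in Definition 3 gives $f'(x)(y-x)\le f(y)-f(x)$. Therefore

$$f'(x)(y-x)+\sqrt\varepsilon\,\|y-x\|\,c<f(y)-f(x)+D\sqrt\varepsilon\,c\le0,$$

and so $x\notin T_\varepsilon(c)$. □
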